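# Sleeping Bandits under Correlated Availability: The Mixing Time Is Only an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—In many sequential decision problems, only some of the actions (or arms) can be played at each round. With adversarial losses and bandit feedback, efficient algorithms achieve regret $\tilde O(\sqrt{KT})$ for $K$ arms and $T$ rounds, provided that the available sets are independent over time. When the sets follow a Markov chain with mixing time $\tau$, known techniques multiply this bound by $\sqrt\tau$. This paper shows that the factor is unnecessary. We propose `FC-Hedge`, a polynomial-time algorithm with regret $O(\sqrt{KT\log K})+\mathrm{poly}(K,\tau)$ under arbitrary correlation across arms and Markovian correlation over time. It observes no hidden state and knows nothing about the chain, not even $\tau$. The leading term is optimal up to $\sqrt{\log K}$. The algorithm freezes its policy over long epochs and runs a fast linear correction on top of it, whose gain cancels the regret that correlation causes to the frozen policy.

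## I. Introduction

Recommendation, routing, and scheduling systems repeatedly choose among actions that are not all usable at the same time. Products go out of stock, links fail, and servers go offline. The *sleeping bandit* model [1] describes these situations: the learner sees a set of available arms, plays one of them, and observes only its loss. When both the sets and the losses are adversarial, efficient learning is at least as hard as learning DNF formulas [2]. A long line of work therefore keeps the losses adversarial and draws the sets independently from a fixed distribution [3]–[7].

In practice, availability is persistent. A missing product stays missing until the next delivery, and one failure disables several links for many rounds. Markov chains capture both effects, and their mixing time $\tau$ interpolates between independent and adversarial availability.

Persistence appears to be costly. An arm that sleeps for stretches of $\tau$ rounds hides its losses in batches of size $\tau$, so the usual estimates of its cumulative loss become $\sqrt\tau$ times noisier. The standard reduction to the independent case accordingly gives regret $\tilde O(\sqrt{\tau KT})$. To the best of our knowledge, it was open whether any algorithm, efficient or not, can recover the rate $\sqrt{KT}$.

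This paper answers the question positively. We prove that (i) with no information about the chain, regret $O(\sqrt{KT\log K})$ is achievable in polynomial time, up to an additive term that does not depend on $T$; (ii) with a sampler for the stationary distribution, the additive term is $\tilde O(K\tau^4)$. The main idea is to build the loss estimates almost entirely from comparisons between simultaneously available arms. Correlation can make such estimates large only by creating a persistent trend in the comparisons, and a learner can profit from a trend while it lasts.

Section II states the problem and reviews earlier results. Section III presents the theorems and the principles behind them. Section IV describes `FC-Hedge`, Section V discusses the limits of the results, and Section VI concludes. The proofs are in the Appendix.

## II. Background and Related Works

We consider $K\ge2$ arms. At round $t$, the learner observes a nonempty set $A_t\subseteq[K]$, plays $I_t\in A_t$, and observes the loss $\ell_t(I_t)$. Its regret is
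$$\mathrm{Reg}_T:=\max_{\sigma}\ \mathbb E\sum_{t=1}^T\big[\ell_t(I_t)-\ell_t(\sigma(A_t))\big],\tag{1}$$
where $\sigma$ ranges over all maps with $\sigma(A)\in A$. These maps include the *rankings*, which play the first available arm in a fixed order. Every algorithm has worst-case regret $\Omega(\sqrt{KT})$ for $T\ge K$, even if all arms are always available [8].

Reference [1] obtains regret $O(K\sqrt{T\log K})$ against rankings for arbitrary sets, using one expert per ranking and hence exponential time. For i.i.d. sets, efficient algorithms achieved rates $T^{4/5}$ [3] and then $T^{2/3}$ [4]. The authors of [5] reached $\sqrt T$, with a factor exponential in $K$ unless the arms are mutually independent. Cross-learning between contexts gives $\tilde O(\sqrt{KT})$, first for a known distribution [6] and then for an unknown one [7]. Adversarial linear contextual bandits have also been studied with i.i.d. action sets [9]. Reference [10] treats Markovian contexts, but for stochastic linear rewards.

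The blocking technique [11] extends [7] to Markovian sets: one runs $\Theta(\tau\log T)$ copies of the algorithm on interleaved rounds. The best bounds available for our problem are thus $\tilde O(\sqrt{\tau KT})$ in polynomial time, and $\tilde O(\sqrt{\min\{\tau,K\}KT})$ against rankings in exponential time. We remove the extra factor from the leading term of both. Guarantees in which mixing only affects a burn-in time are known for other problems, such as realizable regression [12].

We use several existing tools: exponential weights with a loss estimate shared by all sets [3], [6], [7], natural-gradient preconditioning [13], a small log-barrier for stability [14], optimistically biased estimates [15], and online gradient descent [16]. The possibility of gaining on trending sequences while losing little on the others appears in [17]. Our contribution is an estimator for which this gain offsets the cost of correlation.

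## III. Analysis

### A. Main assumptions

**Assumption 1.** The losses $\ell_t\in[0,1]^K$ are arbitrary and fixed in advance.

**Assumption 2.** The set $A_t$ is a function of the state of a finite, time-homogeneous Markov chain that does not depend on the learner's actions. The chain has transition matrix $P$ and stationary distribution $\varpi$, and for an integer $\tau\ge1$,
$$\max_x\|P^t(x,\cdot)-\varpi\|_{TV}\le2^{-\lfloor t/\tau\rfloor}\qquad\text{for all }t\geq 0.\tag{2}$$

Every irreducible aperiodic chain satisfies (2) with its usual mixing time [18]. The state is hidden, the initial state is arbitrary, and the number of states plays no role. We write $\nu$ for the stationary law of $A_t$. It can be any distribution on nonempty sets, so some arms may be arbitrarily rare.

The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\|v\|_M^2:=v^\top Mv$.

### B. Main theorems

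**Theorem 1 (Unknown chain).** *Under Assumptions 1–2, there is an algorithm that takes only $K$ as input, runs in time $\mathrm{poly}(K,T)$, and satisfies, for every $T$,*
$$\mathrm{Reg}_T\lesssim\sqrt{KT\log K}+K^{13}\tau^{18}\log^{24}(K\tau).$$

Theorem 1 (proof in Appendix B) and the lower bound of [8] show that, for every $\tau$, the minimax regret divided by $\sqrt T$ eventually lies between $\Omega(\sqrt K)$ and $O(\sqrt{K\log K})$. Most of the additive term pays for learning $\nu$, as the next result shows (proof in Appendix C).

**Theorem 2 (Known stationary law).** *Let Assumptions 1–2 hold. If the learner knows $T\ge2$ and $\tau$ and can sample from $\nu$, a polynomial-time algorithm achieves*
$$\mathrm{Reg}_T\lesssim\sqrt{KT\log K}+K\tau^4\log^5T.$$

The rest of this section introduces the objects used by the algorithm and explains their role informally.

### C. Decoupling the policy from the availability

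For a learning rate $\eta>0$, a vector $\theta\in\mathbb R^K$, and a distribution $\mu$ on sets, let
$$\pi^\theta_i(A):=\frac{\mathbb 1\{i\in A\}e^{-\eta\theta_i}}{\sum_{j\in A}e^{-\eta\theta_j}},\qquad \varphi_\mu(\theta):=-\frac1\eta\,\mathbb E_{A\sim\mu}\log\sum_{i\in A}e^{-\eta\theta_i}.$$
The function $\varphi_\mu$ is concave, with gradient $\mathbb E_\mu\pi^\theta$. We often omit the argument $A$.

The *weight functions* of a policy $\pi$ are $\pi_i$ and $\pi_i\pi_j$ for $i\neq j$. Their means are $p_i:=\mathbb E_\nu\pi_i$ and $h_{ij}:=\mathbb E_\nu[\pi_i\pi_j]$. The graph Laplacian $H$ with edge weights $h_{ij}$ satisfies
$$\|v\|_H^2=\sum_{i<j}h_{ij}(v_i-v_j)^2=\mathbb E_\nu\mathrm{Var}_{i\sim\pi}(v_i).$$
If $\pi$ was chosen many mixing times before round $t$, its expected loss is essentially $\langle p,\ell_t\rangle$, as in the independent case.

*Guideline A: freeze the policy over an epoch, and choose it well before the epoch begins.*

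### D. Recovering the cost of correlation

When exponential weights receives an estimate $\hat S$ of the total loss of an epoch, it pays about $\eta\|\hat S\|_H^2$. Correlation inflates this term. Suppose, however, that $\hat S\approx H^{+}G$, where $G$ is the sum of the policy gradients observed in the epoch. The payment is then $\eta\|G\|_{H^{+}}^2$. Online gradient descent on a small perturbation of $\pi$ *gains* a multiple of this same quantity. It pays only for the sum of the squared norms of the individual gradients, whose expectation is unaffected by correlation.

*Guideline B: estimate the losses from policy gradients, and use the same gradients to correct the frozen policy.*

### E. Protecting rarely played arms

For a rarely played arm, $\hat S_i$ can be too large for a small perturbation to follow. We absorb the excess in a vector $b>0$, through the function
$$F_\mu(L,b):=\varphi_\mu(L-b)+\sum_i\big(B\log b_i-\eta b_i\big),\tag{3}$$
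where $L$ is the cumulative loss estimate and $B>0$. This function is strictly concave in $b$. It has a unique maximizer, which satisfies
$$b_i=B\big/\big(\mathbb E_\mu\pi_i^{L-b}+\eta\big).\tag{4}$$
Maximizing (3) is the dual form of placing a log-barrier on the overall playing frequencies.

*Guideline C: regularize how often each arm is played overall, in addition to the choice within each set.*

## IV. Proposed Algorithm

### A. `FC-Hedge`'s core steps

A `FC-Hedge` (Freeze-and-Correct Hedge) learner has a learning rate $\eta$, an integer spacing $s$, an epoch length $W$, and a reference distribution $\hat\nu$ that approximates $\nu$. It sets $B:=c_BWs^3$, where $c_B\geq 64$ is a universal constant fixed in Lemma 3, and starts from $L=0$. Hats on $p,h,H$ mean that $\hat\nu$ replaces $\nu$, and $e_i$ is the $i$-th basis vector.

> **Algorithm 1: one epoch of `FC-Hedge`**
>
> 1. Set $\hat b=\arg\max_bF_{\hat\nu}(L,b)$ and $\pi=\pi^{L-\hat b}$.
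> 2. Set $q=\hat p+\eta\mathbf 1$, $Q=\mathrm{diag}(q)$, $M=\hat H+Q/s$, and $C=\hat H+Q/W$.
> 3. Compute calibration factors $f_i$ and $f_{ij}=f_{ji}$ in $[0,2]$ (Section IV-B). Set $\delta_1=0$.
> 4. For $t=1,\dots,W$, with $\pi$ evaluated at $A_t$:
>    - Draw $I_t$ from $\pi_{t,i}=\pi_i\big(1+\sum_{j\ne i}f_{ij}\pi_j(\delta_{t,i}-\delta_{t,j})\big)$.
>    - Set $y_t=\ell_t(I_t)\,\pi_{I_t}/\pi_{t,I_t}$ and $g_t=y_t\sum_{j\neq I_t}f_{I_tj}\pi_j(e_{I_t}-e_j)$.
>    - Set $\delta_{t+1}=\arg\min_{\|\delta\|_\infty\le1/8}\ \langle g_t,\delta\rangle+\|\delta-\delta_t\|_C^2/(1600\eta)$.
> 5. Set $G=\sum_tg_t$ and $R=\sum_tf_{I_t}y_te_{I_t}$.
> 6. Set $\hat S=M^{-1}\big(G+(R-\eta W\mathbf 1)/s\big)$ and update $L\leftarrow L+\hat S$.

By antisymmetry, $\pi_t$ sums to one. Moreover, $\pi_i/2\le\pi_{t,i}\le3\pi_i/2$, so $y_t\in[0,2]$. The raw losses $R$ enter line 6 with the small weight $1/s$. They anchor groups of arms that the policy seldom compares.

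We cut time into blocks of $W$ rounds and run two learners, one on the odd blocks and one on the even blocks. The first block is played arbitrarily.

### B. Estimators

A reference distribution learned from the chain has error of order $\sqrt{\tau/T}$. Used directly, it would bring back a regret term of order $\sqrt{\tau T}$. The calibration factors reduce this bias.

Let $W=(n+1)s$. In the block preceding its epoch, the learner records the sets at positions $s,2s,\dots,ns$. For each weight function $a$ of $\pi$, let $\tilde a$ be its mean on these $n$ sets and $\hat a$ its mean under $\hat\nu$. Given a parameter $\rho>0$, the corresponding factor is
$$f_a:=\max\Big\{0,\ 1+\frac{\hat a-\tilde a}{\hat a+\rho}\Big\}\in[0,2].\tag{5}$$

For Theorem 1, we restart on phases of doubling length. In a phase of length $T$, we use
$$\eta=\sqrt{\frac{\log K}{KT}},\quad s=\Big\lfloor\Big(\frac{T}{c_2K^{13}\log^6T}\Big)^{1/18}\Big\rfloor,\quad n=\lceil c_1K^4s^3\log^2T\rceil,\quad\rho=\frac{30\log T}{n},\tag{6}$$
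where $c_1,c_2$ are universal constants. The reference $\hat\nu$ is the empirical law of the sets at positions $s,2s,\dots,Ns$ of the previous phase, with $N=\lfloor T/(2s)\rfloor-1$. If $T=1$ or $s=0$, the phase is played arbitrarily.

### C. `FC-Hedge`'s computation cost

By (4), line 1 can be solved over the box $[B/(1+\eta),B/\eta]^K$. Both this problem and the update of $\delta$ are $K$-dimensional convex programs with condition number $\mathrm{poly}(K,T)$. We analyze their exact solutions. Each step is Lipschitz in its numerical inputs with constant $\mathrm{poly}(K,T)$, so polynomially many bits of precision change the law of the actions by at most $1/T$.

## V. Discussion

### A. About the additive term

Any fixed sequence of $T$ sets is generated by a chain that follows a path into an absorbing state, and this chain satisfies (2) with $\tau=T$. An efficient algorithm with additive term $\mathrm{poly}(K)\tau^{1-c}$, for some $c>0$, would therefore have polynomially sublinear regret under adversarial availability. By [2], this would imply efficient learning of DNF formulas. A polynomial dependence on $\tau$ is thus to be expected. We do not claim that our exponents are tight.

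### B. Shorter horizons

Theorem 1 improves on blocking only for long horizons. If $\tau$ is known, one can run the blocked version of [7] in the phases shorter than the threshold $T_0$ of Appendix B. The regret is then always $\tilde O(\sqrt{\tau KT})$, and the additive term becomes $\tilde O(\sqrt{\tau KT_0})=\tilde O(K^7\tau^{9.5})$.

### C. Scope

Our guarantees concern the expected regret (1) against an oblivious adversary. We do not address high-probability bounds, adaptive losses, or the remaining factor $\sqrt{\log K}$.

## VI. Conclusion

Temporal correlation in the availability of arms does not change the leading order of the regret in adversarial sleeping bandits. `FC-Hedge` attains $O(\sqrt{KT\log K})$ in polynomial time for every unknown mixing chain, and pays for the mixing time only once.

## Appendix

### A. Regret with independent epochs

We first study one learner in an idealized model. The reference $\hat\nu$ is fixed, and the sets of each epoch come from a stationary run of the chain, independent of everything before it. We require three conditions.

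* **(C1)** $\tau\le s\le W$ and $\eta\le\min\{1/K,\ 1/(2400W)\}$.
* **(C2)** Every weight function $a$ of every policy $\pi^\theta$ satisfies $|\sqrt{\mathbb E_{\hat\nu}a}-\sqrt{\mathbb E_\nu a}|\le\sqrt\zeta$, where $9BKs\zeta\le\eta$.
* **(C3)** Given the previous epochs, $|\mathbb E[f_a]\,\mathbb E_\nu a-\mathbb E_{\hat\nu}a|\le\eta/(Ks)$ for every weight function $a$ of $\pi$, and $\mathbb E(f_ip_i-q_i)^2\le50q_is/W$ for every $i$.

**Proposition 1.** *Under (C1)–(C3), the regret over the first $m$ epochs is at most*
$$\frac{\log K}{\eta}+BK\log\frac1\eta+O(\eta KWm).$$

#### 1) Additional notation

Fix an epoch. Expectations are conditional on the previous epochs. Let
$$S:=\sum_{t=1}^W\ell_t,\qquad x:=\hat S-S,\qquad \xi:=(R-QS-\eta W\mathbf 1)/s,$$
so that
$$Mx=G-\hat HS+\xi.\tag{7}$$
Let $\Lambda:=1/(2400\eta)\ge W$, and let $w$ be $x$ with each coordinate clipped to $[-\Lambda,\Lambda]$. The quantity that will cancel is
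$$\mathcal E:=\mathbb E\|w\|_M^2+2\|S\|_{\hat H}^2.$$

Let $\Phi(L):=\max_bF_\nu(L,b)$, with maximizer $b^\circ$. The *ideal policy* is $\pi^\circ:=\pi^{L-b^\circ}$. We denote its means under $\nu$ by $p^\circ,H^\circ$, and set $q^\circ:=p^\circ+\eta\mathbf 1$. By (4), $\hat b_i=B/q_i$ and $b_i^\circ=B/q_i^\circ$.

Condition (C2) gives $K\zeta\le\eta/W$ and $h_{ij}\le2\hat h_{ij}+2\zeta$. Since $Q\succeq\eta I$ and $\sum_iq_i\le2$, we have
$$p\le2q,\quad (p_i-\hat p_i)^2\le9\zeta q_i,\quad H\preceq2C\preceq2M,\quad\|S\|_C^2\le\|S\|_{\hat H}^2+2W.\tag{8}$$

The sum of a Laplacian and a positive diagonal matrix has a symmetric, entrywise nonnegative inverse, as a Neumann expansion shows. Since $M\mathbf 1=q/s$, it follows that
$$M^{-1}q=s\mathbf 1,\qquad0\le(M^{-1})_{ij}\le s/q_i.\tag{9}$$

#### 2) Key lemmas and results

**Lemma 1 (The frozen policy is close to the ideal one).** *We have $q/2\le q^\circ\le2q$ and $\|p-p^\circ\|_1\le4\eta K$. Moreover, for all $v$,*
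$$\|v\|_{H^\circ}^2\le4\|v\|_C^2+\frac{8\eta}{s}\|v\|_\infty^2.\tag{10}$$

*Proof.* Let $z:=\hat b-b^\circ$ and $d:=p-\hat p$. For $i,j\in A$, the ratio of $\pi_i\pi_j^\circ$ to $\pi_i^\circ\pi_j$ is $e^{\eta(z_i-z_j)}$. Their difference is therefore $\eta(z_i-z_j)$ times their logarithmic mean, which is at most their arithmetic mean. Summing over $j$ and averaging over $A$ gives
$$p-p^\circ=\eta Jz,$$
where $J$ is a Laplacian with $J_{ii}\le(p_i+p_i^\circ)/2$. By (4), $p^\circ-\hat p=\Gamma z$ with $\Gamma:=\mathrm{diag}(q_iq_i^\circ/B)$. Hence $(\eta J+\Gamma)z=d$, and by (8),
$$\eta\|z\|_J^2+\|z\|_\Gamma^2=d^\top(\eta J+\Gamma)^{-1}d\le d^\top\Gamma^{-1}d\le\frac{9BK\zeta}{\eta}\le\frac1s.\tag{11}$$
We have $\|z\|_\Gamma^2=B\sum_i(q_i^\circ-q_i)^2/(q_iq_i^\circ)$. Each ratio in this sum is thus at most $1/2$, which proves $q/2\le q^\circ\le2q$.

Next, $p-p^\circ=(I-\Gamma(\eta J+\Gamma)^{-1})d$. Each column of $\Gamma(\eta J+\Gamma)^{-1}$ is a probability vector, because $\mathbf 1^\top\Gamma=\mathbf 1^\top(\eta J+\Gamma)$. By positive definiteness, its $i$-th diagonal entry is at least $\Gamma_{ii}/(\eta J_{ii}+\Gamma_{ii})$. Column $i$ of $I-\Gamma(\eta J+\Gamma)^{-1}$ therefore has $\ell_1$ norm at most
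$$2\min\{1,\eta J_{ii}/\Gamma_{ii}\}\le2\min\{1,4\eta B/q_i\}\le4\sqrt{\eta B/q_i}.$$
With (8), this gives $\|p-p^\circ\|_1\le12K\sqrt{\eta B\zeta}\le4\eta K$.

Finally, the squared Hellinger distance is at most the symmetrized relative entropy, so (11) gives
$$\mathbb E_\nu\sum_i\big(\sqrt{\pi_i}-\sqrt{\pi_i^\circ}\big)^2\le\eta\langle z,p-p^\circ\rangle\le\eta/s.$$
Bound $\mathrm{Var}_{\pi^\circ}(v)$ by $\sum_i\pi_i^\circ(v_i-\langle\pi,v\rangle)^2$, and use $\pi_i^\circ\le2\pi_i+2(\sqrt{\pi_i}-\sqrt{\pi_i^\circ})^2$. This yields $\|v\|_{H^\circ}^2\le2\|v\|_H^2+8(\eta/s)\|v\|_\infty^2$, and (8) concludes. ∎

**Lemma 2 (Moments of the estimator).** *The following hold, with constants independent of $c_B$:*

1. *$\mathbb E\hat S\le S$ coordinatewise, and $\langle q,S-\mathbb E\hat S\rangle\le3\eta KW$.*
2. *$\mathbb E\langle S,G\rangle\ge\|S\|_{\hat H}^2-KW$.*
3. *$\mathbb E\|g_t\|_{C^{-1}}^2\lesssim K$, $\ \mathbb E\|\xi\|_{M^{-1}}^2\lesssim KW$, and $\mathbb E\|x\|_M^2\lesssim sKW+\|S\|_{\hat H}^2$.*
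4. *$q_i|x_i|\le16Ws$ for every $i$, on every sample path.*

*Proof.* Condition on $f$, and let $\psi(A,i)$ be a vector-valued function. Given all the sets of the epoch and the earlier actions, the vector $V_t:=y_t\psi(A_t,I_t)$ has mean
$$\sum_i\pi_i(A_t)\,\ell_t(i)\,\psi(A_t,i).\tag{12}$$
In any Euclidean norm, its conditional second moment is at most $2\sum_i\pi_i(A_t)\|\psi(A_t,i)\|^2$. Note that (12) does not depend on $\delta_t$.

By (2), the operator $P^t-\mathbf 1\varpi^\top$ has norm at most $2\cdot2^{-\lfloor t/\tau\rfloor}$ on $L^\infty(\varpi)$, and it has norm at most $2$ on $L^1(\varpi)$. By Riesz–Thorin interpolation, its $L^2(\varpi)$ norms sum over $t$ to $O(\tau)$. Splitting $\sum_tV_t$ into a martingale and the sum of the terms (12), we obtain
$$\mathbb E\Big[\Big\|\sum_t\big(V_t-\mathbb E[V_t\mid f]\big)\Big\|^2\,\Big|\,f\Big]\lesssim\tau W\ \mathbb E_\nu\sum_i\pi_i\|\psi(A,i)\|^2.\tag{13}$$

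*Items 1 and 2.* By (12), $\mathbb E[R_i\mid f]=f_ip_iS_i$ and $\mathbb E[G\mid f]=H^fS$, where $H^f$ is the Laplacian with weights $f_{ij}h_{ij}$. The $i$-th entry of $M\,\mathbb Ex$ is therefore
$$\sum_{j\ne i}\big(\mathbb E[f_{ij}]h_{ij}-\hat h_{ij}\big)(S_i-S_j)+\frac{(\mathbb E[f_i]p_i-\hat p_i)S_i}{s}-\frac{\eta(S_i+W)}s.$$
By (C3), it lies in $[-3\eta W/s,\,0]$. Item 1 follows from (9). Likewise, $\mathbb E\langle S,G\rangle$ differs from $\|S\|_{\hat H}^2$ by at most $K^2W^2\eta/(Ks)\le KW$.

*Item 3.* Take $\psi(A,i)=\sum_{j\neq i}f_{ij}\pi_j(e_i-e_j)$. By convexity and (8),
$$\mathbb E_\nu\sum_i\pi_i\|\psi(A,i)\|_{C^{-1}}^2\le8\,\mathrm{tr}(C^{-1}H)\le16K.$$
This proves the first bound. Since $H^f\preceq4C$, we have $\|H^fS\|_{C^{-1}}\le4\|S\|_C$. Thus (8) and (13) give
$$\mathbb E\|G\|_{C^{-1}}^2\lesssim\tau KW+\|S\|_{\hat H}^2.\tag{14}$$

Let $Y:=\sum_ty_te_{I_t}$. Then $R_i-q_iS_i=f_i(Y_i-p_iS_i)+(f_ip_i-q_i)S_i$. We bound the first term by (13), with $\psi(A,i)=e_i$ and the norm $\|\cdot\|_{Q^{-1}}$, and the second by (C3). As $M^{-1}\preceq sQ^{-1}$,
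$$\mathbb E\|\xi\|_{M^{-1}}^2\lesssim\frac1s\big(\tau KW+sKW+\eta KW^2\big)\lesssim KW.$$
The bound on $x$ follows from (7), (14), $C\preceq M$, and $\|\hat HS\|_{M^{-1}}\le\|S\|_{\hat H}$.

*Item 4.* We have $\|G\|_1\le8W$, $\|R\|_1\le4W$, $\eta KW\le W$, and $\|MS\|_1\le3W$. Hence $\|Mx\|_1\le16W$, and (9) concludes. ∎

**Lemma 3 (Cost of the frozen policy).** *For a large enough universal constant $c_B$,*
$$\langle p,S\rangle\le\mathbb E\,\Phi(L+\hat S)-\Phi(L)+24\eta\mathcal E+O(\eta KW).$$

*Proof.* Write $\hat S=v+r$, with $v:=S+w$ and $r:=x-w$. Then $\eta\|v\|_\infty\le1/2$. By Lemmas 1 and 2, $|r_i|/b_i^\circ\le32Ws/B\le1/2$. Therefore,
$$\begin{aligned}
\Phi(L+\hat S)-\Phi(L)&\overset{(a)}{\ge}F_\nu(L+\hat S,b^\circ+r)-F_\nu(L,b^\circ)\\
&=-\frac1\eta\mathbb E_\nu\log\sum_i\pi_i^\circ e^{-\eta v_i}+\sum_i\Big[B\log\Big(1+\frac{r_i}{b_i^\circ}\Big)-\eta r_i\Big]\\
&\overset{(b)}{\ge}\langle p^\circ,\hat S\rangle-\eta\|v\|_{H^\circ}^2-\frac1B\sum_i(q_i^\circ r_i)^2,
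\end{aligned}$$
where $(a)$ uses the definition of $\Phi$ as a maximum. Step $(b)$ uses $e^u\le1+u+u^2$ for $u\le1$, after centering $v$ under $\pi^\circ$, and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$.

We apply (10) to $w$ and $S$ separately. Since $(\eta/s)\|w\|_\infty^2\le\|w\|_M^2$, we obtain
$$\|v\|_{H^\circ}^2\le24\|w\|_M^2+8\|S\|_{\hat H}^2+18W.$$

If $r_i\ne0$, then $|x_i|>\Lambda$, and item 4 of Lemma 2 gives $q_i\le16Ws/\Lambda$. Consequently,
$$\frac1B\sum_i(q_i^\circ r_i)^2\le\frac{64Ws}{B\Lambda}\sum_iq_ix_i^2\le\frac{64Ws^2}{B\Lambda}\|x\|_M^2\lesssim\frac{\eta}{c_Bs}\|x\|_M^2.$$
By item 3 of Lemma 2, we can fix $c_B$ so that the left side has expectation at most $\eta KW+\eta\|S\|_{\hat H}^2$. The two quadratic terms in $(b)$ thus have total expectation at most $24\eta\mathcal E+O(\eta KW)$.

Finally, Lemma 1 and item 1 of Lemma 2 give
$$\langle p,S\rangle\le\langle p^\circ,S\rangle+4\eta KW\le\mathbb E\langle p^\circ,\hat S\rangle+10\eta KW.\qquad∎$$

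**Lemma 4 (Gain of the correction).**
$$\mathbb E\sum_{t=1}^W\ell_t(I_t)\le\langle p,S\rangle-25\eta\mathcal E+O(\eta KW).$$

*Proof.* By (12) and the definition of $\pi_t$, the conditional mean of $\langle\delta_t,g_t\rangle$ is exactly $\langle\pi_t-\pi(A_t),\ell_t\rangle$. Hence
$$\mathbb E\sum_t\ell_t(I_t)=\langle p,S\rangle+\mathbb E\sum_t\langle\delta_t,g_t\rangle.\tag{15}$$
The sequence $\delta_t$ is projected gradient descent in the norm $\|\cdot\|_C$, with step $800\eta$. Its standard guarantee [16] holds on every sample path, simultaneously for all $u$ with $\|u\|_\infty\le1/8$:
$$\sum_t\langle\delta_t,g_t\rangle\le\langle u,G\rangle+\frac{\|u\|_C^2}{1600\eta}+400\eta\sum_t\|g_t\|_{C^{-1}}^2.\tag{16}$$
We may therefore use the random vector $u:=-100\eta(w+2S)$, which satisfies $\|u\|_\infty\le300\eta\Lambda=1/8$.

Clipping is nondecreasing and 1-Lipschitz, so $(w_i-w_j)^2\le(w_i-w_j)(x_i-x_j)$ and $w_i^2\le w_ix_i$. It follows that
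$$\|w\|_M^2\le\langle w,Mx\rangle\overset{(a)}{=}\langle w,G\rangle-\langle w,\hat HS\rangle+\langle w,\xi\rangle\overset{(b)}{\le}\langle w,G\rangle+\tfrac12\|w\|_M^2+\|S\|_{\hat H}^2+\|\xi\|_{M^{-1}}^2,$$
where $(a)$ is (7) and $(b)$ applies Young's inequality twice. Items 2 and 3 of Lemma 2 then give
$$\mathbb E\langle w+2S,G\rangle\ge\mathcal E/2-O(KW).$$
By (8), $\mathbb E\|w+2S\|_C^2\le4\mathcal E+16W$. The expectation of the right side of (16) is thus at most $-50\eta\mathcal E+25\eta\mathcal E+O(\eta KW)$. We conclude with (15). ∎

#### 3) Core of the proof

Adding Lemmas 3 and 4 eliminates $\mathcal E\geq 0$. Let $L_m$ be the value of $L$ after $m$ epochs. By telescoping, the learner's expected total loss is at most
$$\mathbb E\,\Phi(L_m)-\Phi(0)+O(\eta KWm).$$

Fix $\sigma$ and let $p^\sigma:=\mathbb E_\nu e_{\sigma(A)}$. For $b>0$, we have $\varphi_\nu(L-b)\le\langle p^\sigma,L\rangle$ and $B\log b_i-\eta b_i\le B\log(B/\eta)-B$. On the other hand,
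$$\Phi(0)\ge F_\nu(0,B\mathbf 1)\ge-\frac{\log K}\eta-B+KB\log B-\eta KB.$$
Since $\eta K\le1$ and $K\ge2$, these bounds give
$$\Phi(L_m)-\Phi(0)\le\langle p^\sigma,L_m\rangle+\frac{\log K}\eta+BK\log\frac1\eta.$$
By item 1 of Lemma 2, $\mathbb E\langle p^\sigma,L_m\rangle$ is at most the expected loss of $\sigma$. This proves Proposition 1. ∎

### B. Proof of Theorem 1

**Lemma 5 (Accuracy of the reference).** *Let $\hat\nu$ be the empirical law of $N$ independent draws from $\nu$. With probability at least $1-1/T$, the first inequality in (C2) holds with $\zeta=O(K\log(KNT)/N)$.*

*Proof.* Sort the coordinates of $\eta\theta$, shift the smallest to zero, and reduce to $\log(KN)$ every larger gap between consecutive coordinates. In a set $A$, the arms not separated from its smallest-coordinate arm by a reduced gap keep their relative weights. The other arms have total probability at most $1/N$, both before and after the change. Now round the coordinates to multiples of $1/N$.

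Altogether, each weight function changes by $O(1/N)$, uniformly in $A$, and only $e^{O(K\log(KN))}$ functions can result. For each of them, Bernstein's inequality gives
$$|\mathbb E_{\hat\nu}a-\mathbb E_\nu a|\le\sqrt{2u\,\mathbb E_\nu a/N}+u/N$$
with probability at least $1-2e^{-u}$. This implies $|\sqrt{\mathbb E_{\hat\nu}a}-\sqrt{\mathbb E_\nu a}|\lesssim\sqrt{u/N}$. A union bound concludes, since the discretization changes each square root by $O(N^{-1/2})$. ∎

**Lemma 6 (Calibration).** *Assume (C1), (C2), and $12\zeta\le\rho$. Let the $n\geq1$ calibration sets be fresh independent draws from $\nu$. Then the factors (5) satisfy (C3) whenever*
$$12\sqrt{\zeta\rho}+e^{-n\rho/10}/\rho\le\eta/(Ks).\tag{17}$$

*Proof.* Let $\bar a:=\mathbb E_\nu a$ and $d:=\bar a-\hat a$. By (C2), $|d|\le3\sqrt{\zeta(\hat a+\rho)}$. The untruncated factor $f':=1+(\hat a-\tilde a)/(\hat a+\rho)$ satisfies
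$$|\mathbb E[f']\bar a-\hat a|=\frac{|d(\rho-d)|}{\hat a+\rho}\le3\sqrt{\zeta\rho}+9\zeta\le12\sqrt{\zeta\rho}.$$
Truncation changes $f'$ by at most $1/\rho$, and only if $\tilde a>2\hat a+\rho$. Since $\bar a\le\frac43\hat a+4\zeta$, this event implies $\tilde a-\bar a>(\bar a+\rho)/2$. By Bernstein's inequality, it has probability at most $e^{-n\rho/10}$. This proves the first part of (C3).

For the second part, $p_i\le2(\hat p_i+\rho)$ gives
$$|f_ip_i-q_i|\le2|\tilde p_i-p_i|+3|p_i-\hat p_i|+\eta.$$
Using (8), $\zeta\le\eta$, and $1/n\le2s/W$, we obtain
$$\mathbb E(f_ip_i-q_i)^2\le3q_i(8/n+82\eta)\le50q_is/W.\qquad∎$$

*Step 1: short phases.* Consider a phase of length $T$. By (6), we have $s\ge\tau\lceil2\log_2T\rceil$ for all $T\ge T_0$, where
$$T_0=O\big(K^{13}\tau^{18}\log^{24}(K\tau)\big).$$
The shorter phases contribute at most $2T_0$ to the regret. From now on, $T\ge T_0$.

*Step 2: independence.* The actions of one learner depend only on its own randomness and on three kinds of segments of the chain: the reference rounds, its calibration rounds, and its blocks. There are at most $2T$ segments, and each starts at least $s$ steps after the previous one ends (or after the chain starts).

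By (2) and the Markov property, their joint law is within total variation $2/T$ of the law of independent stationary segments. Passing to the idealized model thus changes the regret of the phase by $O(1)$. The failure event of Lemma 5 also costs $O(1)$. Outside this event, we condition on $\hat\nu$ and have $\zeta\lesssim Ks\log T/T$.

*Step 3: the conditions.* From (6), we get
$$\sqrt{\zeta\rho}\lesssim\frac{\eta}{\sqrt{c_1}\,Ks},\qquad BKs\zeta\lesssim\frac{c_1K^6s^9\log^3T}{T}\lesssim\frac{c_1}{\sqrt{c_2}}\,\eta,\qquad\eta(W+K)\lesssim\frac{c_1}{\sqrt{c_2}}.$$
Choose $c_1$ large, and then $c_2$ large. Conditions (C1) and (C2) follow. Moreover, $\zeta\le1/(9B)\le\rho/12$ and $e^{-n\rho/10}/\rho\le T^{-2}$. Hence (17) holds, and Lemma 6 gives (C3).

*Step 4: summation.* We apply Proposition 1 to both learners. The first block and a final incomplete block cost at most $2W\le1/\eta$. Also,
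$$BK\log(1/\eta)\lesssim K^5s^7\log^3T\lesssim\sqrt T.$$
The regret on any initial part of the phase is therefore $O(\sqrt{KT\log K})$. Summing over the phases of doubling length proves the theorem. ∎

### C. Proof of Theorem 2

Use a single phase, with $W=s=\tau\lceil2\log_2T\rceil$, all calibration factors equal to one, and
$$\eta=\min\Big\{\sqrt{\frac{\log K}{KT}},\ \frac1K,\ \frac1{2400W}\Big\}.$$
We may assume $K,s\le T$, since the claim is otherwise trivial. Condition (C1) holds by construction.

By Lemma 5, $\mathrm{poly}(T)$ draws from the sampler give (C2) together with $2\sqrt\zeta\le\eta/(Ks)$, except with probability $1/T$. Then (C3) holds, because $|\mathbb E_\nu a-\mathbb E_{\hat\nu}a|\le2\sqrt\zeta$ and $(p_i-q_i)^2\le q_i^2\le2q_i$.

Step 2 above applies to the blocks of each learner. Since $B=c_Bs^4$, Proposition 1 gives
$$\mathrm{Reg}_T\lesssim\frac{\log K}\eta+\eta KT+Ks^4\log\frac1\eta\lesssim\sqrt{KT\log K}+K\tau^4\log^5T.\qquad∎$$
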